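# Averaged Bregman Projections on Positive Cones and a Characterization of Musielak–Orlicz Spaces of Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Iusem and Burachik showed that iterated averaging of Bregman projections solves consistent stochastic convex feasibility problems in the positive cone of $L^p$, $1<p\le 2$, in the sense that all weak accumulation points of the iterates are solutions. We determine the separable reflexive Banach lattices in which one Bregman function does this for all such problems. As in their work, the function must be Fréchet differentiable and uniformly convex on bounded sets, and the interior of its domain must contain the cone. The lattices are exactly those which are lattice isomorphic to Musielak–Orlicz spaces of cotype 2. On each of them we construct a suitable function whose Bregman distance is jointly convex on the cone. On any other separable reflexive lattice, every function of this kind has an infeasible fixed point of the method for some system of two linear equations with a nonnegative solution. This happens in $L^p$ for $2<p<\infty$, and in the Lorentz spaces $L^{p,q}$ and the mixed norm spaces $L^p(L^q)$ for $1<p,q<\infty$, $p\ne q$.

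**Keywords:** Stochastic convex feasibility problem, Bregman projection, Bregman function, Joint convexity, Banach lattice, Musielak–Orlicz space, Cotype.

## 1 Introduction

**1.1** Let $B$ be a separable reflexive Banach space, $(\Omega,\mathcal A,\mu)$ a complete probability space, and $Q_\omega$, $\omega\in\Omega$, a measurable family of nonempty closed convex subsets of $B$. The *stochastic convex feasibility problem* (SCFP) of Butnariu and Flåm [6] asks for a point lying in almost all the sets $Q_\omega$. It is *consistent* if there is such a point. Butnariu, Iusem and Burachik [8] approach it by the procedure

$$x^{k+1}=\mathbf\Pi^f(x^k):=\int_\Omega\Pi^f_{Q_\omega}(x^k)\,d\mu(\omega),\tag{1}$$

which they call *Algorithm B*. Here $\Pi^f_K$ is the Bregman projection onto $K$ with respect to a function $f$ chosen by the user.

**1.2** The main hypothesis of the convergence theorem in [8], called $(C4)$ there, is that the Bregman distance $D_f$ be jointly convex on the closed convex hull of the sets $Q_\omega$. The way in which [8] meets this hypothesis outside Hilbert spaces is to use the order. For $f(x)=\|x\|^p$ on $L^p$, $1<p\le2$, the distance $D_f$ is convex on pairs of *nonnegative* functions [8, Lemma 6.3]. This makes Algorithm B applicable to integral equations with a sign constraint [8, Section 6.5].

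Joint or separate convexity of $D_f$ is also used in the study of related methods [2, 5, 7, 9]. Bauschke and Borwein [1] characterized joint convexity for smooth functions on $\mathbb R^n$ by concavity of the inverse Hessian, and Pitrik and Virosztek [18] did so for trace functions. Censor and Dey [10] recently illustrated that, for a general $f$, the distance from a point to its projection need not be a convex function of the point.

These results concern a given $f$. They do not tell whether the passage to the positive cone is special to $L^p$, or whether a better choice of $f$, possibly violating $(C4)$, would serve in other function spaces. We therefore ask: *Which Banach lattices carry a Bregman function for which Algorithm B solves every consistent SCFP in the positive cone?* We have not found this question in the literature.

**1.3** Theorem 5.1 answers it for separable reflexive lattices and for the class of functions used with Algorithm B in [8], which we recall in Section 2.1. Such a function exists if and only if $B$ is lattice isomorphic to a Musielak–Orlicz space of cotype 2. Thus, although $f$ is not assumed to be an integral functional, correctness of the algorithm forces the norm of $B$ to be equivalent to one defined by an integral functional.

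When a suitable function exists, one can be found which satisfies $(C4)$ on the whole cone. Hence that hypothesis excludes no lattice in which the method could otherwise be made to work. When none exists, the failure is already visible for two linear equations. It is also visible for two line segments, where an open set of initial points is sent to an infeasible fixed point.

**1.4** Several known ideas enter the proofs. Lemma 3.1 balances one quasiconcave function against another, as in the work of Debreu and Koopmans [11]. Lemma 3.2 uses the level set argument behind the one-dimensional inequalities of Brascamp and Lieb [4]. Lemma 3.3 uses iterated rounding in the manner of Beck and Fiala [3]. The passage from an orthogonally additive functional to an integral is classical [12, 19]. Lemma 4.2 is a form of the known relations between the geometry of Musielak–Orlicz spaces and growth conditions [13, 14]. We prove all the versions we need.

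**1.5** Section 2 derives a quasiconcavity condition on $f'$ from the correctness of Algorithm B. Section 3 shows what this condition implies for the lattice, and Section 4 contains the converse construction. The theorem is stated and proved in Section 5 and applied to classical spaces in Section 6.

## 2 Bregman functions on the positive cone

**2.1** From now on $B$ is a real separable reflexive Banach lattice with positive cone $B_+$. Let $f:B\to(-\infty,+\infty]$ be convex and lower semicontinuous, with domain $\mathcal D$, and let $\mathcal D^\circ$ be the interior of $\mathcal D$. Put

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle .$$

Following [8], $f$ is a *Bregman function* if:

$(B1)$ $\mathcal D$ is closed, $\mathcal D^\circ\ne\emptyset$, and $f$ is Gâteaux differentiable on $\mathcal D^\circ$;

$(B2)$ $f$ is continuous and strictly convex on $\mathcal D$;

$(B3)$ $D_f(\cdot,x)$ has bounded sublevel sets for each $x\in\mathcal D^\circ$;

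$(B4)$ $D_f(y,\cdot)$ has bounded sublevel sets for each $y\in\mathcal D$;

$(B5)$ if $\{x^k\}\subset\mathcal D^\circ$ is bounded, $\{y^k\}\subset\mathcal D$ and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.

Condition $(B5)$ is what we mean by uniform convexity on bounded sets. We call a Bregman function *admissible* if it is Fréchet differentiable on $\mathcal D^\circ$ and $B_+\subset\mathcal D^\circ$. These are the differentiability and domain requirements of [8, Section 5.3], imposed for all problems in $B_+$. For an admissible $f$, the derivative $f':\mathcal D^\circ\to B^*$ is norm-to-norm continuous [17, Proposition 2.8].

For a nonempty closed convex set $K\subseteq B_+$ and $x\in\mathcal D^\circ$, the *Bregman projection* $\Pi^f_K(x)$ is the unique minimizer of $D_f(\cdot,x)$ on $K$. A point $a\in K$ is this minimizer if and only if

$$\langle f'(a)-f'(x),y-a\rangle\ge0\quad\text{for all }y\in K.\tag{2}$$

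**2.2** The function $f$ is *regularly convex* [8, Section 5.2] if $D_f(y,x)\ge\eta(x,\|y-x\|)$ on $\mathcal D^\circ\times\mathcal D^\circ$, where each $\eta(x,\cdot)$ is continuous, $\eta(x,0)=0<\eta(x,1)$, and $\eta(x,c\rho)\ge c\,\eta(x,\rho)$ for $c\ge1$, $\rho>0$. We use the following case of [8, Lemma 5.4 and Theorem 5.7].

**Theorem.** *Let $f$ be admissible and regularly convex, and let $D_f$ be convex on $B_+\times B_+$. For every consistent SCFP with $Q_\omega\subseteq B_+$ and every $x^0\in\mathcal D^\circ$, the sequence (1) is well defined and bounded, and all its weak accumulation points solve the SCFP.*

**2.3** For $u\in B_+$ write $\psi_u(x)=\langle f'(x),u\rangle$, and consider the condition

$(G)$ *For every $u\in B_+$, the function $\psi_u$ is quasiconcave on $B_+$.*

When only two sets are involved, we give them equal weights in (1).

**Lemma.** *Let $f$ be admissible. If $D_f$ is convex on $B_+\times B_+$, then $(G)$ holds. If $(G)$ fails, then:*

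*(a) There are two intersecting sets $Q_j=\{y\in B_+:\langle\alpha_j,y\rangle=c_j\}$, $j=1,2$, with $\alpha_j\in B^*$ and $c_j\in\mathbb R$, for which $\mathbf\Pi^f$ has a fixed point outside $Q_1\cap Q_2$.*

*(b) There are two closed segments $Q_1,Q_2\subset B_+$ with a common endpoint, and a point $x\in B_+\setminus(Q_1\cap Q_2)$, such that $\mathbf\Pi^f$ maps a neighborhood of $x$ to $x$.*

**Proof.** The function $-\psi_u$ is the pointwise limit of $[D_f(\tau u,\cdot)-f(\tau u)]/\tau$ as $\tau\to\infty$. This proves the first assertion.

Suppose that $(G)$ fails. Then some $\psi_u$ has a superlevel set in $B_+$ which is closed and not convex, hence not midpoint convex. So there are $a,b\in B_+$ such that, with

$$x=\tfrac12(a+b),\qquad \alpha=f'(a)-f'(x),\qquad\beta=f'(b)-f'(x),$$

we have $\langle\alpha,u\rangle>0$ and $\langle\beta,u\rangle>0$. Strict convexity gives $\langle\alpha,a-b\rangle>0$ and $\langle\beta,b-a\rangle>0$. Hence there are $\tau>0$ and $\lambda\in(0,1)$ with

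$$\lambda=\tau\frac{\langle\alpha,u\rangle}{\langle\alpha,a-b\rangle},\qquad 1-\lambda=\tau\frac{\langle\beta,u\rangle}{\langle\beta,b-a\rangle}.$$

The point $z=(1-\lambda)a+\lambda b+\tau u$ belongs to both of the sets

$$Q_1=\{y\in B_+:\langle\alpha,y-a\rangle=0\},\qquad Q_2=\{y\in B_+:\langle\beta,y-b\rangle=0\}.$$

By (2), the projections of $x$ onto these sets are $a$ and $b$, so $\mathbf\Pi^f(x)=x$. Since $\langle\alpha,x-a\rangle<0$, we have $x\notin Q_1$. This proves (a).

For (b), put $z'=z+u$ and use the segments $[a,z']$ and $[b,z']$. The inequalities

$$\langle f'(a)-f'(x'),z'-a\rangle>0,\qquad\langle f'(b)-f'(x'),z'-b\rangle>0$$

hold for $x'=x$, and therefore for $x'$ near $x$. For such $x'$ the projections are $a$ and $b$, by (2). Finally $x\notin[a,z']$, because $\langle\alpha,\cdot-a\rangle\ge0$ on this segment. ∎

**2.4** We recall the notions from lattice theory that we need (see [15]). The space $B$ has *cotype 2* if there is $M$ such that

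$$\sum_i\|x_i\|^2\le M\,\operatorname{Ave}_{\pm}\Big\|\sum_i\pm x_i\Big\|^2$$

for all finite families in $B$. It satisfies a *lower 2-estimate* if this holds for disjoint families, in which case the signs can be omitted. Since $B$ is reflexive, its norm is order continuous and its norm bounded increasing sequences converge in norm [15, Section 1.c].

Let $(T,\Sigma,\nu)$ be a $\sigma$-finite measure space. Let $\varphi:T\times[0,\infty)\to[0,\infty)$ be measurable in $t$, with each $\varphi(t,\cdot)$ convex, zero at $0$, and not identically zero. Put

$$I_\varphi(x)=\int_T\varphi(t,|x(t)|)\,d\nu(t),\qquad\|x\|_\varphi=\inf\{\lambda>0:I_\varphi(x/\lambda)\le1\}.$$

The measurable functions with $\|x\|_\varphi<\infty$ form a Banach lattice, the *Musielak–Orlicz space* $L^\varphi$ (see [16]). The measure may have atoms, so sequence spaces are included. Statements about $t\in T$ are understood almost everywhere.

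## 3 Consequences of quasiconcavity

**3.1** In this section $f$ is admissible and satisfies $(G)$. Subtracting an affine function, we assume that $f(0)=0$ and $f'(0)=0$. Then $f=D_f(\cdot,0)\ge0$. For $x\in B_+$, the function $s\mapsto f(sx)$ is nondecreasing on $[0,\infty)$, and $f(x)\le\langle f'(x),x\rangle$. By $(B5)$,

$$\delta:=\inf\{D_f(y,x):x,y\in B_+,\ \|x\|\le2,\ \|y-x\|\ge\tfrac14\}>0.\tag{3}$$

Our plan is to compare $\|\sum x_i\|$ with $\sum f(x_i)$, with constants independent of the number of terms. We start with an upper bound for the latter.

**Lemma.** *There is $r\in(0,\frac16]$ such that $\sum_{i=1}^nf(x_i)\le1$ whenever $x_1,\dots,x_n\in B_+$ and $\|\sum_i x_i\|\le r$.*

**Proof.** Choose $R>0$ such that $\|f'(v)\|\le1$ for $v\in B_+$ with $\|v\|\le2R$. By $(B5)$, the number $\gamma=\inf\{f(v):v\in B_+,\ \|v\|\ge R\}$ is positive. Choose $0<r\le\min\{R/2,1/6\}$ such that

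$$\|f'(v)\|\le\frac{\gamma}{8R}\quad\text{for }v\in B_+,\ \|v\|\le2r,$$

and put $L=R/r\ge2$. By monotonicity along rays, we may assume that $\|\sum_i x_i\|=r$.

For $\xi\in\{1,2\}^n$ let $v(\xi)=\sum_j\xi_jx_j$, so that $r\le\|v(\xi)\|\le2r$. Fix $i$ and a vector $\xi$ with $\xi_i=2$, and obtain $\xi'$ by changing this coordinate to $1$. Put

$$v=v(\xi),\qquad a=\frac L{L-1}\,x_i,\qquad b=Lv(\xi').$$

Then $v=(1-1/L)a+b/L$, $\|a\|\le2r$ and $R\le\|b\|\le2R$. The functionals $\alpha=f'(a)-f'(v)$ and $\beta=f'(b)-f'(v)$ therefore satisfy

$$\langle\beta,b\rangle\ge f(b)-\frac\gamma4\ge\frac{3\gamma}4,\qquad-\langle\alpha,b\rangle\le\frac\gamma2\le\langle\beta,b\rangle .$$

Let $c>|\langle\beta,x_i\rangle|/\langle\beta,b\rangle$ and $u=x_i+cb$. Then $\langle\beta,u\rangle>0$, that is, $\psi_u(b)>\psi_u(v)$. Since $v\in[a,b]$, condition $(G)$ forces $\psi_u(a)\le\psi_u(v)$. Thus

$$\langle\alpha,x_i\rangle\le-c\langle\alpha,b\rangle\le c\langle\beta,b\rangle .$$

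Letting $c$ decrease to its lower bound gives $\langle\alpha,x_i\rangle\le|\langle\beta,x_i\rangle|$. With absolute values taken in the lattice $B^*$, we obtain

$$f(x_i)\le\langle f'(x_i),x_i\rangle\le\langle f'(a),x_i\rangle\le\big\langle 2|f'(v(\xi))|+|f'(Lv(\xi'))|,\,x_i\big\rangle .$$

Average over the $2^{n-1}$ vectors $\xi$ with $\xi_i=2$. As all terms are nonnegative, this yields $f(x_i)\le\langle y^*,x_i\rangle$, where

$$y^*=2^{-n}\sum_{\xi\in\{1,2\}^n}\big(4|f'(v(\xi))|+2|f'(Lv(\xi))|\big).$$

The functional $y^*$ does not depend on $i$, and $\|y^*\|\le6$. Summing over $i$ gives $\sum_i f(x_i)\le6r\le1$. ∎

**3.2** The opposite bound rests on the next result. In any positive translate of a parallelogram at the origin, it finds a chord along which the convexity of $f$ is controlled by the values of $f$ on the untranslated edges.

**Lemma.** *Let $x_1,x_2,u\in B_+$, write $y(s)=s_1x_1+s_2x_2$, and let $s^0\in(0,2)^2$. There are points $s,s'$ on the boundary of $[0,2]^2$ and $\lambda\in(0,1)$ such that $s^0=(1-\lambda)s+\lambda s'$ and*

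$$(1-\lambda)f(u+y(s))+\lambda f(u+y(s'))-f(u+y(s^0))\le\max\{f(4x_1),f(4x_2)\}.\tag{4}$$

**Proof.** Rotate a chord of the square about $s^0$. After half a turn its endpoints $s,s'$ are exchanged. By continuity, in some position

$$\psi_u(u+y(s))=\psi_u(u+y(s'))=:\sigma_0 .$$

Write $y=y(s)$, $y'=y(s')$ and $y^0=y(s^0)=(1-\lambda)y+\lambda y'$. By $(G)$, $\psi_u(u+y^0)\ge\sigma_0$.

Let $v\in\{y,y',y^0\}$. The function $\tau\mapsto\psi_u(v+\tau u)$ is the derivative of $\tau\mapsto f(v+\tau u)$, and it is continuous and nondecreasing on $[0,1]$. For $\sigma\le\sigma_0$ define

$$\tau_\sigma(v)=\min\{\tau\in[0,1]:\psi_u(v+\tau u)\ge\sigma\}.$$

Condition $(G)$, applied to the points $y+\tau_\sigma(y)u$ and $y'+\tau_\sigma(y')u$, gives

$$\tau_\sigma(y^0)\le(1-\lambda)\tau_\sigma(y)+\lambda\tau_\sigma(y').\tag{5}$$

By Fubini's theorem,

$$\int_{-\infty}^{\sigma_0}\tau_\sigma(v)\,d\sigma=\int_0^1\big(\sigma_0-\psi_u(v+\tau u)\big)^+d\tau\ge\sigma_0-f(v+u)+f(v),$$

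with equality for $v=y$ and $v=y'$. Integrating (5), we find that the left side of (4) is at most

$$(1-\lambda)f(y)+\lambda f(y')-f(y^0).$$

It remains to note that $f(y^0)\ge0$ and that, on $[0,2]^2$,

$$f(s_1x_1+s_2x_2)\le\tfrac12f(2s_1x_1)+\tfrac12f(2s_2x_2)\le\max\{f(4x_1),f(4x_2)\}.\qquad∎$$

The left side of (4) does not change when an affine function is added to $f$. In particular, $f$ may be replaced there by $D_f(\cdot,x)$.

**3.3** Repeated use of Lemma 3.2 gives the lower bound.

**Lemma.** *If $x_1,\dots,x_n\in B_+$ are disjoint and $\|\sum_i x_i\|\ge1$, then $\sum_i f(4x_i)\ge\delta$.*

**Proof.** We may assume that $x=\sum_i x_i$ has norm $1$ and that $f(4x_1)\le\dots\le f(4x_n)$. On $[0,2]^n$ define

$$F(s)=D_f\Big(\sum_i s_ix_i,\,x\Big).$$

Start at $s=(1,\dots,1)$, where $F=0$. Call an index $i$ *free* if $0<s_i<2$.

As long as there are at least two free indices, let $j<k$ be the two smallest. Apply Lemma 3.2 to $x_j$, $x_k$, $u=\sum_{i\ne j,k}s_ix_i$ and the point $(s_j,s_k)$. Move $(s_j,s_k)$ to an endpoint of the resulting chord at which $F$ is smaller. This raises $F$ by at most $f(4x_k)$. At least one of $j,k$ ceases to be free, so the index $k$ strictly increases from step to step.

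The process therefore ends at a point $s$ with $F(s)\le\sum_i f(4x_i)$, and with $|s_i-1|=1$ for all $i$ except possibly one index $i_0$. If $\|x_{i_0}\|\ge\frac12$, then $f(4x_{i_0})\ge\delta$ by (3). Otherwise, disjointness gives

$$\Big\|\sum_i s_ix_i-x\Big\|\ge\|x-x_{i_0}\|\ge\tfrac12,$$

and $F(s)\ge\delta$ by (3). ∎

**3.4** Applied on small squares, Lemma 3.2 produces the exponent 2.

**Lemma.** *The lattice $B$ satisfies a lower 2-estimate.*

**Proof.** We first show that, for $0<\varepsilon\le\frac14$ and disjoint $x_1,x_2\in B_+$ of norm at least $\varepsilon$,

$$\max\{f(4x_1),f(4x_2)\}\ge\delta\varepsilon^2.\tag{6}$$

Put $e_i=x_i/\|x_i\|$. On $P=[\frac12,\frac32]^2$ define

$$F(s)=D_f(s_1e_1+s_2e_2,\,e_1+e_2),\qquad H(s)=F(s)-\delta|s-(1,1)|^2,$$

where $|\cdot|$ is the Euclidean norm. We have $H(1,1)=0$, while (3) gives $H(s)\ge\delta/2$ when $\max_i|s_i-1|\ge\frac14$. So a minimizer $s^0$ of $H$ has $\max_i|s^0_i-1|<\frac14$, and the square $s^0+[-\varepsilon,\varepsilon]^2$ lies in $P$.

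Apply Lemma 3.2 to $\varepsilon e_1$, $\varepsilon e_2$, $u=(s^0_1-\varepsilon)e_1+(s^0_2-\varepsilon)e_2$ and the point $(1,1)$. It gives $s,s'$ on the boundary of $s^0+[-\varepsilon,\varepsilon]^2$ with $s^0=(1-\lambda)s+\lambda s'$ and

$$(1-\lambda)F(s)+\lambda F(s')-F(s^0)\le\max_if(4\varepsilon e_i)\le\max_if(4x_i).$$

Since $s^0$ minimizes $H$, the left side is at least

$$\delta\big[(1-\lambda)|s-s^0|^2+\lambda|s'-s^0|^2\big]\ge\delta\varepsilon^2 .$$

This proves (6).

Now let $x_1,\dots,x_n\in B_+$ be disjoint with $\|\sum_i x_i\|\le r/4$. Group the nonzero vectors according to the integer $l\ge1$ for which $2^{-l-1}<\|x_i\|\le2^{-l}$. By (6), all but at most one member of each group satisfy $f(4x_i)\ge\delta\|x_i\|^2/4$. Hence, by Lemma 3.1,

$$\sum_i\|x_i\|^2\le\frac4\delta\sum_if(4x_i)+\sum_{l\ge1}4^{-l}\le\frac4\delta+1 .$$

Taking absolute values and rescaling covers all disjoint families. ∎

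**3.5** We now pass from sums to an integral.

**Proposition.** *The lattice $B$ is lattice isomorphic to a Musielak–Orlicz space.*

**Proof.** The lattice $B$ is order continuous and, being separable, has a weak unit. By [15, Theorem 1.b.14], it is order isometric to an ideal of $L^1(\nu)$ containing $L^\infty(\nu)$, for some probability space $(T,\Sigma,\nu)$. We identify $B$ with this ideal. Order continuity gives $\|1_A\|\to0$ as $\nu(A)\to0$.

Take an ultrafilter $\mathcal U$ on the set of finite measurable partitions $\pi$ of $T$ which contains, for each partition, the set of all its refinements. For a simple function $x\ge0$ put

$$m(x)=\lim_{\pi,\,\mathcal U}\ \sum_{A\in\pi}f(x1_A)\in[0,\infty].$$

The functional $m$ is convex, vanishes at $0$, and is additive on disjoint functions. Lemma 3.1, convexity and Lemma 3.3 give

$$\|x\|\le r\ \Rightarrow\ m(x)\le\|x\|/r,\qquad\qquad\|x\|\ge1\ \Rightarrow\ m(4x)\ge\delta.\tag{7}$$

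Fix $s\ge0$. The set function $A\mapsto m(s1_A)$ is additive, tends to $0$ with $\nu(A)$, and equals $f(s1_A)<\infty$ on an atom $A$. Since $T$ is a finite union of atoms and of sets of arbitrarily small measure, this set function is a finite measure, absolutely continuous with respect to $\nu$. For rational $s$ let $\varphi(\cdot,s)$ be its density.

Outside one null set, $\varphi(t,\cdot)$ is nonnegative and convex on the nonnegative rationals and vanishes at $0$. It therefore extends to a continuous convex function on $[0,\infty)$. By construction, $I_\varphi=m$ on nonnegative simple functions with rational values.

Given a measurable $x\ge0$, choose such functions $x_n\uparrow x$. Then $m(x_n)\uparrow I_\varphi(x)$. If $x\in B$ and $\|x\|\le r$, then $I_\varphi(x)\le1$ by (7). If $I_\varphi(4x)<\delta$, then $\|x_n\|<1$ for all $n$, so $x\in B$ and $\|x\|\le1$. The second implication also shows that $\varphi(t,\cdot)$ is not identically zero for almost all $t$. Thus $B=L^\varphi$, with equivalent norms. ∎

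## 4 Bregman functions on Musielak–Orlicz spaces

**4.1** In this section $B=L^\varphi$ is reflexive and satisfies a lower 2-estimate with constant $M$. We write $I=I_\varphi$.

Changing $\nu$ to an equivalent measure and dividing $\varphi$ by the density, we assume that $\nu(T)=1$. Rescaling the variable $s$ on each atom $A$, we also assume that $I(1_A)=1$. Let $\Lambda(t)$ be the set of all integer powers of $2$ when $t$ lies in no atom, and the set of those not exceeding $1$ when $t$ lies in an atom.

Consider sets $E(t)\subseteq\Lambda(t)$ such that $\{t:s\in E(t)\}$ is measurable for each $s$. An *$E$-function* is a measurable $x$ with $x(t)\in E(t)\cup\{0\}$ and $I(x)<\infty$. We use four elementary facts.

(F1) *If $I(x)\ge1$, then $1\le\|x\|\le I(x)$; in general $\|x\|\le\max\{1,I(x)\}$.* This follows from convexity.

(F2) *Every $x\in B$ has $I(x)<\infty$.* Indeed, for $A_n=\{t:\varphi(t,|x(t)|)>n\}$, order continuity gives $\|x1_{A_n}\|\le1$ for large $n$. Then $I(x)\le n+1$.

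(F3) *For every $\Lambda$-function $x$ there are at least $(I(x)-1)/2$ disjoint sets $A$ with $1\le I(x1_A)\le2$.* The finite measure $\varphi(t,x(t))\,d\nu$ has no atom of mass greater than $1$. So such sets can be removed successively until the remaining mass is less than $1$.

(F4) *If $I$ is bounded on the $E$-functions, then the function $t\mapsto\sup(E(t)\cup\{0\})$ belongs to $B$.* It is the increasing limit of the $E$-functions

$$t\mapsto\max\big(\{s\in E(t):2^{-n}\le s\le2^n,\ \varphi(t,s)\le n\}\cup\{0\}\big),$$

and monotone convergence applies.

**4.2** The geometry of $B$ controls the growth of $\varphi$ above a threshold which belongs to $B$.

**Lemma.** *There are $p\in(1,2)$, $K\ge2$ and $a\in B$ with $a(t)\in\Lambda(t)$ such that, for all $\sigma\le s$ in $J(t):=\{s\in\Lambda(t):s\ge a(t)\}$,*

$$0<\tfrac12(s/\sigma)^p\varphi(t,\sigma)\le\varphi(t,s)\le K(s/\sigma)^2\varphi(t,\sigma).\tag{8}$$

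**Proof.** (I) For integers $k\ge2$ let

$$E_k(t)=\{s\in\Lambda(t):\varphi(t,2^{-k}s)>2^{-k-1}\varphi(t,s)\}.$$

We claim that, for some $k$, $I$ is bounded on the $E_k$-functions. Suppose not. By (F3) and $\nu(T)=1$, for each $k$ there are $E_k$-functions $x_k$ with $1\le I(x_k)\le2$ and with supports of arbitrarily small measure. Choose them inductively so that $I(x_j1_{\operatorname{supp}x_k})\le2^{-k}$ for $j<k$.

Removing from each $x_j$ the supports of its successors, we get disjoint $E_j$-functions $y_j$ with $\frac12\le I(y_j)\le2$. In particular $\|y_j\|\le2$. If $|c_j|\ge2^{-j}$, convexity gives

$$I(c_jy_j)\ge2^j|c_j|\,I(2^{-j}y_j)\ge|c_j|/4 .$$

Hence $\|\sum_j c_jy_j\|\le1$ implies $\sum_j|c_j|\le5$. The vectors $y_j$ thus span a copy of $\ell^1$, which contradicts reflexivity.

Fix $k$ as in the claim. By (F4), there is $a_1\in B_+$ such that

$$\varphi(t,s)\ge2^{k+1}\varphi(t,2^{-k}s)\quad\text{for }s\in\Lambda(t),\ s>a_1(t).\tag{9}$$

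(II) Put $K=8M+2$. Let $E(t)$ consist of those $s\in\Lambda(t)$ for which some integer $l\ge1$ satisfies

$$2^ls\in\Lambda(t)\quad\text{and}\quad\varphi(t,2^ls)>K4^l\varphi(t,s).$$

Suppose that $I$ is unbounded on the $E$-functions. By (F3), there is an $E$-function $x$ with $1\le I(x)\le2$. Split its support into sets $T_l$ according to the least $l$ which works for $s=x(t)$.

By (F2), $2^lx1_{T_l}$ is a $\Lambda$-function, and $I(2^lx1_{T_l})\ge K4^lI(x1_{T_l})$. By (F3) and (F1), the set $T_l$ contains at least $(K4^lI(x1_{T_l})-1)/2$ disjoint sets $A$ with $\|x1_A\|\ge2^{-l}$. The lower 2-estimate now gives

$$4M\ge M\|x\|^2\ge\tfrac12\sum_{l\ge1}\big(KI(x1_{T_l})-4^{-l}\big)\ge\frac{K-1}2,$$

a contradiction. By (F4), there is $a_2\in B_+$ such that

$$\varphi(t,2^ls)\le K4^l\varphi(t,s)\quad\text{for }l\ge1,\ s>a_2(t),\ 2^ls\in\Lambda(t).\tag{10}$$

(III) The space $B$ contains a strictly positive function. Rounding up, we can choose $a\in B$ whose values are powers of $2$ and exceed $\max\{a_1,a_2\}$. By (F2), $a>1$ on only finitely many atoms. On these we reset $a=1$, so that $J(t)=\{1\}$ and (8) is trivial.

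At the other points, (10) gives the last inequality in (8). It also shows that $\varphi(t,\cdot)>0$ on $J(t)$, since $\varphi(t,\cdot)$ is positive at some point of $J(t)$. Finally, put $p=1+1/k$ and write $s/\sigma=2^{nk+j}$ with $0\le j<k$. By (9) and convexity,

$$\varphi(t,s)\ge2^{n(k+1)+j}\varphi(t,\sigma)\ge\tfrac12(s/\sigma)^p\varphi(t,\sigma).\qquad∎$$

**4.3** We now replace $\varphi$ by a function whose second derivative has a concave reciprocal. In one variable, this is the criterion of Bauschke and Borwein [1] for joint convexity. For $s>0$ put

$$w(t,s)=\inf_{\sigma\in J(t)}\frac{\sigma^2}{\varphi(t,\sigma)}\Big[1+\Big(\frac s\sigma\Big)^{2-p}\Big].$$

This function is measurable in $t$. It is concave and nondecreasing in $s$, and $w(t,s)/s^{2-p}$ is nonincreasing. Taking $\sigma=s$ for the upper bound, and using (8) in the two cases $\sigma\ge s$ and $\sigma\le s$ for the lower bound, we get

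$$\frac{s^2}{K\varphi(t,s)}\le w(t,s)\le\frac{2s^2}{\varphi(t,s)}\qquad(s\in J(t)).\tag{11}$$

In particular, $w(t,\cdot)$ is positive on $(0,\infty)$. Define $\Phi(t,0)=0$ and

$$\Phi(t,s)=s^2\int_0^1\frac{1-\tau}{w(t,\tau|s|)}\,d\tau\qquad(s\ne0).$$

Then $\Phi(t,\cdot)$ is even, convex and continuously differentiable, with second derivative $1/w(t,|s|)$ for $s\ne0$. The monotonicity properties of $w$ show that, on $(0,\infty)$, the quotient $\Phi(t,s)/s^p$ is nondecreasing, $\Phi(t,s)/s^2$ is nonincreasing, and

$$\frac{s^2}{2w(t,s)}\le\Phi(t,s)\le\frac{s^2}{p(p-1)w(t,s)}.\tag{12}$$

**Lemma.** *We have $L^\Phi=L^\varphi$, with equivalent norms.*

**Proof.** By (F2) and the inequality $\Phi(t,2s)\le4\Phi(t,s)$, each space consists of the functions for which the corresponding integral is finite. By (11) and (12), the ratio $\Phi/\varphi$ lies between $1/4$ and $K/(p(p-1))$ on $J(t)$. Thus a function with values in $J(t)$ belongs to one space if and only if it belongs to the other. In particular, $a$ belongs to both.

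A member of either space exceeds $1$ in absolute value on only finitely many atoms, and a change on finitely many atoms does not affect membership. So it suffices to consider functions $x$ with $|x|\le1$ on all atoms. Let $\tilde x(t)$ be the least element of $J(t)$ which is at least $|x(t)|$. Then $|x|\le\tilde x\le a+2|x|$. Hence, in either space, membership of $x$ is equivalent to membership of $\tilde x$, and the spaces coincide. The norms are equivalent because positive linear maps between Banach lattices are bounded. ∎

**4.4** We equip $B$ with the norm $\|\cdot\|_\Phi$.

**Proposition.** *The function $f=I_\Phi$ is admissible and regularly convex, and $D_f$ is convex on $B_+\times B_+$. Moreover, $B$ has cotype 2.*

**Proof.** We suppress the variable $t$. The monotonicity properties of $\Phi$ give

$$\min\{\|x\|^p,\|x\|^2\}\le f(x)\le\max\{\|x\|^p,\|x\|^2\}.\tag{13}$$

So $f$ is finite, convex and continuous on $B$. Put

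$$d(s+h,s)=\Phi(s+h)-\Phi(s)-\Phi'(s)h=\int_0^1\frac{(1-\tau)h^2}{w(|s+\tau h|)}\,d\tau\qquad(h\ne0),\tag{14}$$

and $d(s,s)=0$.

*Differentiability.* Since $\Phi''$ is even and nonincreasing in $|s|$, we have $|\Phi'(s+h)-\Phi'(s)|\le2\Phi'(|h|)$. Integration gives $0\le d(s+h,s)\le2\Phi(h)$. It follows that $h\mapsto\int\Phi'(x)h\,d\nu$ is a bounded linear functional on $B$ and that

$$0\le f(x+h)-f(x)-\int\Phi'(x)h\,d\nu\le2\|h\|^p\qquad(\|h\|\le1).$$

Thus $f$ is Fréchet differentiable and $D_f(y,x)=\int d(y,x)\,d\nu$.

*The Bregman conditions.* Let $c=p(p-1)/2$ and $\rho=|s|+|h|>0$. By (14) and (12),

$$d(s+h,s)\ge\frac{h^2}{2w(\rho)}\ge c\,\frac{h^2\Phi(\rho)}{\rho^2}.$$

Also $\Phi(h)\le|h|\Phi(\rho)/\rho$ and $\Phi(\rho)\le2\Phi(s)+2\Phi(h)$. Therefore

$$c\,\Phi(h)^2\le2\,d(s+h,s)\,\big(\Phi(s)+\Phi(h)\big).$$

Taking square roots, integrating and applying the Cauchy–Schwarz inequality, we obtain

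$$D_f(y,x)\ge\frac c2\cdot\frac{f(y-x)^2}{1+f(x)+f(y-x)}.\tag{15}$$

Together with (13), this gives $(B2)$, $(B3)$ and $(B5)$. Inserting $f(x)\le2f(y)+2f(y-x)$ in the denominator gives $(B4)$. Regular convexity holds with

$$\eta(x,\rho)=\frac c2\cdot\frac{g(\rho)^2}{1+f(x)+g(\rho)},\qquad g(\rho)=\min\{\rho^p,\rho^2\}.$$

*Joint convexity.* The function $(h,v)\mapsto h^2/v$ is convex on $\mathbb R\times(0,\infty)$ and nonincreasing in $v$, and $w$ is concave. So the integrand in (14) is a convex function of $(s+h,s)\in(0,\infty)^2$. By continuity, $d$ is convex on $[0,\infty)^2$. Hence $D_f$ is convex on $B_+\times B_+$.

*Cotype.* The derivative $\Phi'$ is concave on $[0,\infty)$ and vanishes at $0$, so $s\mapsto\Phi(\sqrt s)$ is concave. For nonzero $x_i$ with $\sum_i\|x_i\|^2=1$ we get

$$f\Big(\big(\textstyle\sum_i x_i^2\big)^{1/2}\Big)\ge\sum_i\|x_i\|^2f\big(x_i/\|x_i\|\big)=1 .$$

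Thus $\|(\sum_i x_i^2)^{1/2}\|\ge1$. Khintchine's inequality, applied pointwise, bounds $\operatorname{Ave}_\pm\|\sum_i\pm x_i\|$ from below by an absolute positive constant. ∎

## 5 The characterization

**5.1** We can now answer the question of Section 1.2.

**Theorem.** *For a separable reflexive Banach lattice $B$, the following statements are equivalent.*

*(i) There is an admissible $f$ such that, for any two intersecting sets $Q_j=\{y\in B_+:\langle\alpha_j,y\rangle=c_j\}$, $j=1,2$, every fixed point of $\frac12(\Pi^f_{Q_1}+\Pi^f_{Q_2})$ belongs to $Q_1\cap Q_2$.*

*(ii) There is an admissible $f$ such that, for every consistent SCFP with $Q_\omega\subseteq B_+$, each sequence generated by Algorithm B is well defined and bounded, and all its weak accumulation points are solutions.*

*(iii) There is an admissible $f$ such that $D_f$ is convex on $B_+\times B_+$.*

*(iv) $B$ has cotype 2 and is lattice isomorphic to a Musielak–Orlicz space.*

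*If these statements hold, one integral functional $f$ serves in (i), (ii) and (iii). If they fail, then for every admissible $f$ there are two segments in $B_+$ with a common endpoint, and a nonempty open set of initial points, from which Algorithm B reaches an infeasible fixed point in one step.*

**Proof.** Consider the additional statement

(v) $B$ satisfies a lower 2-estimate and is lattice isomorphic to a Musielak–Orlicz space.

Statement (ii) implies (i), because a fixed point generates a constant sequence. By Lemma 2.3, each of (i) and (iii) provides an admissible function satisfying $(G)$. The existence of such a function implies (v), by Lemma 3.4 and Proposition 3.5. Clearly (iv) also implies (v).

Conversely, suppose that (v) holds. All the statements are invariant under lattice isomorphisms, so we may work in $L^\Phi$. Proposition 4.4 gives (iii) and (iv), and by Theorem 2.2 the same function gives (ii).

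Finally, if the statements fail, then no admissible function satisfies $(G)$, and Lemma 2.3(b) applies. ∎

## 6 Comments and Applications

**6.1** Statement (iv) covers, for instance, all separable reflexive Orlicz spaces of cotype 2, and the variable exponent spaces $L^{p(\cdot)}[0,1]$ with $1<\operatorname{ess\,inf}p(\cdot)$ and $p(\cdot)\le2$. In these spaces Algorithm B can treat consistent convex constraints on nonnegative functions just as it does in [8, Section 6.5]. In three classical scales, by contrast, nothing can be added to the cases found in [8].

**Corollary.** *Let $1<p,q<\infty$, and let $B$ be the Lorentz space $L^{p,q}[0,1]$, the mixed norm space $L^p([0,1];L^q[0,1])$, or $\ell^p(\ell^q)$. The statements of Theorem 5.1 hold if and only if $p=q\le2$.*

**Proof.** For $p=q$ the space is an infinite dimensional $L^p$ space, which has cotype 2 exactly when $p\le2$.

Let $p\ne q$ and suppose that the statements hold. Then the norm is equivalent to $\|\cdot\|_\Phi$, and $f=I_\Phi$ satisfies (13). Consider an $m\times n$ array of disjoint vectors $e_{ij}$. Since $f$ is additive on disjoint vectors,

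$$\sum_{i=1}^mf\Big(\lambda\sum_je_{ij}\Big)=\sum_{j=1}^nf\Big(\lambda\sum_ie_{ij}\Big)\qquad(\lambda>0).$$

By (13), if all row sums and all column sums have comparable norms, then $m$ and $n$ are comparable. The constants in the conclusion depend only on $B$ and on the constants in the hypothesis.

In the mixed norm spaces, use normalized indicators of the cells of a rectangular grid. Row sums have norm $n^{1/q}$ and column sums have norm $m^{1/p}$. Taking $m=\lceil n^{p/q}\rceil$ and letting $n\to\infty$ gives a contradiction.

In $L^{p,q}$ the norm is equivalent to $\big(\int_0^1x^*(t)^q\,t^{q/p-1}dt\big)^{1/q}$, where $x^*$ is the decreasing rearrangement of $|x|$. Take disjoint sets $A_{ij}$ of measure $\varepsilon_i=2^{-i}/n$, and put $e_{ij}=\varepsilon_i^{-1/p}1_{A_{ij}}$. Row sums have norm comparable to $n^{1/p}$. The rearrangement of a column sum equals $\varepsilon_i^{-1/p}$ on an interval of length $\varepsilon_i$ contained in $[0,2\varepsilon_i]$, for each $i$. So column sums have norm comparable to $m^{1/q}$. Taking $m=\lceil n^{q/p}\rceil$ again gives a contradiction. ∎

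The obstruction depends on the order and not only on the Banach space. For $1<p<2$, the spaces $L^p(L^2)$ and $L^p$ are linearly isomorphic [15, Section 2.d]. Yet a suitable Bregman function exists for the positive cone of $L^p$ and none exists for that of $L^p(L^2)$.

**6.2** The lemmas of Section 3 can also be used to test a particular function. Consider $f(x)=\|x\|^2$ on $\ell^p$ or $L^p[0,1]$, which is admissible for $1<p<\infty$ (cf. [8, Remark 3.5]). If $p<2$, then $n$ disjoint nonnegative vectors of norm $n^{-1/p}$ have a sum of norm $1$, while

$$\sum_if(4x_i)=16\,n^{1-2/p}\to0 .$$

By Lemma 3.3, this function violates $(G)$. If $p>2$, it violates $(G)$ by Lemma 3.4. Hence, for every $p\ne2$, Algorithm B with the squared norm has an infeasible fixed point for some consistent problem in the positive cone.

**6.3** We close by noting the limits of Theorem 5.1. Statement (ii), like Theorem 2.2, concerns weak accumulation points and does not assert convergence of the whole sequence. The equivalences concern the existence of a function, and we do not claim that every function which satisfies (i) has a jointly convex distance. The averages are taken in $B$, as in (1), and the theorem does not concern methods which average in $B^*$.

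Finally, one function is required to serve the whole cone, and the common point constructed in Lemma 2.3 may be far from the origin. We do not know *which lattices arise if $f$ is only required to work for problems contained in the positive part of the unit ball.*
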